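# When polled and triggered event sensors need exactly the same memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event sensor may be polled, which pads its stream with neutral symbols, or triggered by change, which removes them. Zhang and Shell proved that, on streams that do not begin with a neutral symbol, a task is feasible under arbitrary padding exactly when it is feasible under triggering. Under the same hypothesis, we show that the two modes need exactly the same number of states. We also characterize all event-preserving acquisition modes that are equivalent to triggering in feasibility. For two classes of these, equivalence in feasibility forces equality in memory: polling that acts gap by gap, and steady clocks of unknown rate with one neutral symbol. Finally, bounded polling suffices. A deterministic device with $k\ge2$ states can be made into a triggered one of the same size once it tolerates $k-1$ extra polls per gap. With one neutral symbol, the same holds once it tolerates each steady rate $1,\dots,g(k)$, where $g$ is Landau's function. Both thresholds are exact.

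## I. Introduction

A sensor that reports changes spends much of its time with nothing to report. If it is polled, those quiet periods reach the robot as runs of a neutral symbol. If it is change-triggered, they leave no trace. A designer choosing between the two interfaces needs to know what a robot could do with the silence.

Zhang and Shell [1] gave a first answer. The result they single out as key, their Theorem 27, says that the two interfaces make the same tasks feasible, provided that no stream begins with a neutral symbol. Two matters remain. First, the theorem does not address cost, although a polled device may use its idle steps to compute. Second, it takes polling to mean the insertion of arbitrarily many neutral symbols in arbitrary gaps, whereas an actual polling loop has a fairly steady period and bounded jitter. This paper therefore asks:

> Which forms of polling are equivalent to triggering, and can any of them save memory?

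### A. Related work

The model and the closest result are those of [1]. To pass from polling to triggering, their proof sets the polled device aside and determinizes the task specification. It gives no bound in terms of the polled device, and determinizing after symbols are erased can cost exponentially many states [2]. Nor can the polled device simply be reused [1, Example 10]. Specifications are partial and may permit several outputs, so there is no canonical minimal device to appeal to. Minimization in this setting is studied in [3], and with non-determinism in [4]. In model checking, Duret-Lutz, Poitrenaud and Thierry-Mieg [5] exploit unspecified behavior to make automata stutter-insensitive, though the result may be larger.

Several ideas below have precedents. Rabinovich [6] showed that finite-memory retrospective operators on continuous-time signals are independent of speed. Our result on steady clocks is similar in spirit, but a discrete-time device can count, so the answer depends on the arithmetic of the rates. Unknown constant drift and timing jitter are modeled for zero-error communication by Shaviv, Özgür and Arbabian [7], who also discuss learning a clock from an initial interval. Transition monoids and idempotent powers are standard tools [8]. Landau's function [9] is familiar in automata theory from Chrobak's work on unary languages [10], which also uses cycles of coprime lengths.

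### B. Organization and preview of contributions

Section II recalls the model and the first-symbol hypothesis, which is assumed throughout except in Remark 3. Section III considers all relations that preserve events, and characterizes those equivalent to triggering in feasibility (Lemma 8). Section IV contains the main result (Theorem 16): for gapwise polling and for steady clocks, such equivalence forces equality in memory. The pump of [1] is a special case. Section V finds exactly how much jitter (Theorem 19) and how many integer rates (Theorem 22) force this conclusion for a deterministic device of given size. Section VI treats devices that err with some probability, and Section VII concludes.

## II. Background: devices and their memory

Fix a finite alphabet $\Sigma$, partitioned into a non-empty set $N$ of *neutral* symbols and a non-empty set $E$ of *events*.

**Definition 1** (device [1]). A *device* $G$ has a finite set of states, a non-empty set of initial states, edges labeled by symbols of $\Sigma$, and a non-empty set $c(q)$ of outputs at each state $q$. It is *deterministic* if it has one initial state and at most one outgoing edge for each state and symbol.

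Write $\mathcal V_G(s)$ for the set of states reached by the string $s$, and $\mathcal C(G,s)$ for the union of their outputs. The language $\mathcal L(G)$ consists of the strings $s$ with $\mathcal V_G(s)\neq\varnothing$. For a relation $R$, let $R(s)$ be the set of images of $s$.

**Definition 2** (output simulation modulo a relation [1]). A device $G$ *simulates $F$ modulo $R$* if, for every $s\in\mathcal L(F)$, the set $R(s)$ is non-empty and
$$\varnothing\ne\mathcal C(G,t)\subseteq\mathcal C(F,s)\qquad\text{for all }t\in R(s).$$
If such a $G$ exists, $F$ is *$R$-simulatable*.

Let $\mu_R(F)$ be the least number of states of a deterministic such $G$, and $\nu_R(F)$ the least number when non-determinism is allowed. By the subset construction, both are finite when $F$ is $R$-simulatable. Otherwise we set both to $\infty$.

A string is *proper* if it does not begin with a neutral symbol. It then factors uniquely as
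$$s=a_1u_1\,a_2u_2\cdots a_Lu_L,\qquad a_i\in E,\ u_i\in N^*,\ L\geq 0.$$
We call the $u_i$ its *gaps* and the $a_iu_i$ its *blocks*. A *specification* is a deterministic device whose language contains only proper strings. This is the first-symbol hypothesis.

**Definition 3** (shrink and pump [1]). For $s$ as above, the *shrink* is $\pi(s)=a_1\cdots a_L$. The *pump* $P(s)$ consists of all $a_1v_1\cdots a_Lv_L$ in which each $v_i\in N^*$ contains $u_i$ as a subsequence.

The shrink models triggering and the pump models polling. We shall strengthen the following result.

**Theorem 4** ([1, Theorem 27]). A specification is $P$-simulatable if and only if it is $\pi$-simulatable.

One kind of specification will recur. Given a finite set $S$ of proper strings, with outputs prescribed for each, the *tree on $S$* has the prefixes of these strings as its states. Members of $S$ carry their prescribed outputs, and all other states permit every output.

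## III. Generalized polling: retimings

We begin by requiring only that acquisition should leave the events intact.

**Definition 5** (retiming). A *retiming* is a relation $R$ on proper strings such that each $R(s)$ is non-empty and $\pi(t)=\pi(s)$ for all $t\in R(s)$. It is *equivalent to triggering* if every specification is $R$-simulatable exactly when it is $\pi$-simulatable.

Call a device *still* if each neutral symbol labels a self loop at every state and labels no other edge.

**Property 6.** A still device that simulates a specification $F$ modulo one retiming does so modulo every retiming. Moreover, $\mu_R(F)\le\mu_\pi(F)$ and $\nu_R(F)\le\nu_\pi(F)$ for every retiming $R$.

*Proof.* In a still device, the states reached by $t$ depend only on $\pi(t)$. A simulator modulo $\pi$ never uses its neutral edges, so it can be made still without adding states (compare [1, Lemma 25]). ∎

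The difficulty lies in the reverse direction.

**Question 1.** Which retimings are equivalent to triggering, and when is $\mu_R=\mu_\pi$?

A finite device perceives a gap only through a finite monoid. Given a morphism $\varphi:N^*\to M$ into a finite monoid, the *profile* of $a_1v_1\cdots a_Lv_L$ is $(\varphi(v_1),\dots,\varphi(v_L))$.

**Definition 7** (confusing, blurring). A retiming $R$ is

1. *confusing* if, for every such $\varphi$ and every finite non-empty set $S$ of proper strings with the same shrink, there is one profile that is attained in $R(s)$ for every $s\in S$;
2. *blurring* if, for every such $\varphi$, there is a map $e:E\to M$ such that every proper string $a_1u_1\cdots a_Lu_L$ has an image with profile $(e(a_1),\dots,e(a_L))$.

Every blurring retiming is confusing.

For a device $G$, let $[w]$ be the relation containing $(q,q')$ when $w$ can be traced from $q$ to $q'$. Compose relations from left to right. Then $\varphi_G(u)=[u]$ is a morphism from $N^*$ into a finite monoid. Proper strings with the same shrink and the same $\varphi_G$-profile reach the same states of $G$.

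**Lemma 8.** A retiming is equivalent to triggering if and only if it is confusing.

*Proof.* $\Longrightarrow$: Take $\varphi$ and $S$, with common shrink $w$ of length $L$. Let $F$ be the tree on $S$ with output set $M^L$, in which $s\in S$ permits exactly the profiles attained in $R(s)$. A finite device can record the profile of any proper string with at most $L$ events. Let it output that profile when there are $L$ events, and an arbitrary element of $M^L$ before then. It simulates $F$ modulo $R$. Hence some device simulates $F$ modulo $\pi$, and any of its outputs on $w$ is a common profile.

$\Longleftarrow$: Let $G$ simulate $F$ modulo $R$. For $w\in\pi(\mathcal L(F))$, let $X_w$ be the set of states of $F$ reached by strings with shrink $w$. Choose one such string for each state of $X_w$. These strings have images with a common $\varphi_G$-profile, and $G$ has the same non-empty output set on all those images. Thus $\bigcap_{q\in X_w}c(q)\ne\varnothing$.

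The set $X_{wa}$ is determined by $X_w$ and the event $a$. So the sets $X_w$, with these intersections as outputs, form a deterministic simulator modulo $\pi$, as in [1, Algorithm 2]. Property 6 supplies the other half of the equivalence. ∎

**Lemma 9.** Let $R$ be blurring and let $G$ be any device. There is a still device $H$, differing from $G$ only in its edges and deterministic if $G$ is, such that
$$\text{every proper }s\text{ has some }t\in R(s)\text{ with }\mathcal V_H(s)=\mathcal V_G(t).\tag{1}$$
Consequently, if $G$ simulates a specification $F$ modulo $R$, then $H$ simulates $F$ modulo every retiming.

*Proof.* Take the map $e$ given by Definition 7 for $\varphi_G$. In $H$, let each event $a$ act by the relation $[a]\,e(a)$, and let neutral symbols act by the identity. For each $s$, an image with profile $(e(a_1),\dots,e(a_L))$ satisfies (1).

Applying the definition to the string $a$ shows that $e(a)=[v]$ for some $v\in N^*$. Hence $H$ is deterministic when $G$ is. Finally, (1) shows that $H$ simulates $F$ modulo the identity, and Property 6 applies. ∎

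For general retimings, feasibility and memory can come apart.

**Example 1** (A helpful interface). Take $a\in E$, $\mathsf n\in N$ and $T\ge2$. Let $R(s)$ consist of $\pi(s)$ with one $\mathsf n$ inserted after the $T$-th event, if there is one. This depends only on $\pi(s)$, so $R$ is confusing. Let $F$ have language $a^*$, with output $0$ on $a^j$ for $j<T$ and output $1$ thereafter. Then $\mu_R(F)=2$, because a device need only wait for $\mathsf n$. A triggered device must distinguish $a^0,\dots,a^T$, so $\mu_\pi(F)=T+1$.

## IV. Acquisition semantics: gapwise polling and steady clocks

The interface in Example 1 counts on the device's behalf. We now show that, in two broad classes, no retiming equivalent to triggering can give such help.

### A. Gapwise polling

**Definition 10** (gapwise retiming). A *mode* $\sigma$ assigns a non-empty set $\sigma(a,u)\subseteq N^*$ to each $(a,u)\in E\times N^*$. It relates $a_1u_1\cdots a_Lu_L$ to every $a_1v_1\cdots a_Lv_L$ with $v_i\in\sigma(a_i,u_i)$ for all $i$. A retiming is *gapwise* if it is the union of these relations over a non-empty family of modes.

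The mode is chosen once per stream and is not revealed to the device. The family may be infinite, and no regularity or computability is assumed. Examples include $P$, $\pi$, bounded jitter, loss of neutral symbols, and polling at an unknown integer rate.

**Lemma 11.** A confusing gapwise retiming is blurring.

*Proof.* Suppose blurring fails for $\varphi:N^*\to M$. For each of the finitely many maps $e:E\to M$, choose a string $s_e$ having no image with the profile prescribed by $e$. Each $s_e$ is non-empty. Let $U$ be the finite, non-empty set of all their gaps.

The *type* of a mode $\sigma$ is the table $T(a,u)=\varphi(\sigma(a,u))\subseteq M$, indexed by $E\times U$. Only finitely many types occur in the family, say $T_1,\dots,T_L$. For each $j$ there is an event $a_j$ with
$$\bigcap_{u\in U}T_j(a_j,u)=\varnothing.\tag{2}$$
Otherwise we could choose $e(a)\in\bigcap_{u\in U}T_j(a,u)$ for every $a$, and a mode of type $T_j$ would give $s_e$ the image it was chosen to lack.

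Let $S=\{a_1u_1\cdots a_Lu_L: u_1,\dots,u_L\in U\}$, and take any $z\in M^L$. By (2), choose $u_j\in U$ with $z_j\notin T_j(a_j,u_j)$ for each $j$. The resulting member of $S$ has no image with profile $z$, because every mode of type $T_j$ fails in coordinate $j$. Thus $S$ has no common profile, and the retiming is not confusing. ∎

**Lemma 12.** The pump is blurring.

*Proof.* Given $\varphi$ and $u\in N^*$, let $M_u$ be the set of values $\varphi(v)$ over all $v\in N^*$ containing $u$ as a subsequence. These sets are non-empty, and $M_{uu'}\subseteq M_u\cap M_{u'}$. Since $M$ is finite, they have a common element. Take it as $e(a)$ for every $a$. ∎

### B. Steady clocks

Whenever clocks are discussed, we assume $N=\{\mathsf n\}$. Each symbol of the original stream occupies one tick. The first poll in a tick returns that symbol, and any further polls return $\mathsf n$.

**Definition 13** (steady clock). A clock of rate $\rho\ge1$ and phase $\theta\in[0,1)$ polls
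$$d_i=\lfloor i\rho+\theta\rfloor-\lfloor(i-1)\rho+\theta\rfloor\ \ge 1$$
times in tick $i$. It sends the proper string of symbols $s_1\cdots s_\ell$ to $s_1\mathsf n^{d_1-1}\cdots s_\ell\mathsf n^{d_\ell-1}$. For non-empty $A\subseteq[1,\infty)$, the retiming $K_A$ allows every rate in $A$ and every phase.

An integer rate $\rho$ sends each block $a\mathsf n^{\ell-1}$ to $a\mathsf n^{\ell\rho-1}$. Other rates carry a phase from one gap to the next, so they need a separate argument. Write $\|x\|_m$ for the distance from $x$ to $m\mathbb Z$.

**Property 14.** For a clock of rate $\rho$, let $d$ count the polls in any one tick and $d'$ those in any $j+1$ consecutive ticks.

1. If $j=0$, then $|d'-d|\le1$.
2. If $m\ge12$ and $\|\rho\|_m\ge\delta>0$, then there is $j\in\{1,\dots,\lceil3/\delta\rceil\}$, depending only on $\rho$ and $m$, for which $\|d'-d\|_m>1$.

*Proof.* We have $|d-\rho|<1$ and $|d'-(j+1)\rho|<1$, so $|d'-d-j\rho|<2$. This proves 1). For 2), let $j$ be least with $j\|\rho\|_m\ge3$. Either $j=1$ or $j\|\rho\|_m<6\le m/2$. In both cases $\|j\rho\|_m=j\|\rho\|_m\ge3$, and the claim follows. ∎

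**Lemma 15.** The following are equivalent:

1. $K_A$ is confusing.
2. $\inf_{\rho\in A}\|\rho\|_m=0$ for every integer $m\ge1$.
3. For every $m\ge1$, each proper string has a $K_A$-image all of whose gaps have length $\equiv-1\pmod m$.
4. $K_A$ is blurring.

*Proof.* 1) ⇒ 2): Suppose $\|\rho\|_m\ge\delta>0$ throughout $A$. Replacing $m$ by a multiple, assume $m\ge12$. Put $J=\lceil3/\delta\rceil$ and
$$s=a^{J+1},\qquad s'=(a)(a\mathsf n)(a\mathsf n^2)\cdots(a\mathsf n^J).$$
Number the gaps from $0$. In an image, let $\Delta_j$ be the length of gap $j$ minus the length of gap $0$. By Property 14, every image of $s$ has $\|\Delta_j\|_m\le1$ for all $j$, while every image of $s'$ violates this for some $j$. So $s$ and $s'$ have no common profile when $\varphi$ is length modulo $m$.

2) ⇒ 3): For a string of length $\ell\ge1$, choose $\rho\in A$ and $\lambda\in m\mathbb Z$ with $|\rho-\lambda|<1/(2\ell)$. Then $\lambda>0$, and $\lfloor i\rho+1/2\rfloor=i\lambda$ for $0\le i\le\ell$. At phase $1/2$, every tick therefore receives exactly $\lambda$ polls.

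3) ⇒ 4): The powers of $x=\varphi(\mathsf n)$ are eventually periodic. Choose $m$ such that $x^{i+m}=x^i$ for all $i\ge m-1$, and put $e(a)=x^{m-1}$.

4) ⇒ 1) holds for every retiming. ∎

### C. Equivalence in feasibility and in memory

**Theorem 16** (equivalence of polling and triggering, with equal memory). Let $R$ be a gapwise retiming, or let $N=\{\mathsf n\}$ and $R=K_A$. The following are equivalent:

1. $R$ is equivalent to triggering.
2. $R$ is blurring.
3. Whenever $G$ simulates a specification $F$ modulo $R$, some still device on the same states, deterministic if $G$ is, simulates $F$ modulo every retiming.
4. $\mu_R(F)=\mu_\pi(F)$ and $\nu_R(F)=\nu_\pi(F)$ for every specification $F$.

These conditions hold for the pump. They hold for $K_A$ exactly when $\inf_{\rho\in A}\|\rho\|_m=0$ for every integer $m\geq1$.

*Proof.* Lemmas 8, 11 and 15 give 1) ⇒ 2). Lemma 9 gives 2) ⇒ 3), and Property 6 gives 3) ⇒ 4). The implication 4) ⇒ 1) is immediate. The last two claims follow from Lemmas 12 and 15. ∎

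Theorem 4 is condition 1) for the single relation $R=P$.

**Example 2** (Polling without loss of information). A set of integer rates is equivalent to triggering exactly when it contains a multiple of every positive integer. The factorials qualify, and the powers of two do not.

Consider the tree requiring output $0$ on $aaa$ and output $1$ on $aa\mathsf na$. At every integer rate, the first two gaps are equal in the former string and unequal in the latter. No strings with conflicting outputs share an image, so an unbounded counter solves the task. Yet Theorem 16 shows that no finite device solves it at all factorial rates. The equivalence thus extends to cases where the argument of [1], which rests on shared images, does not apply.

**Example 3** (Prime polling). Let $N=\{\mathsf n\}$, and let each tick independently receive any prime number of polls. This retiming is gapwise. Given $\varphi$, choose $m$ as in the proof of 3) ⇒ 4) in Lemma 15. Dirichlet's theorem supplies primes $p,p'>m$ with $p\equiv1$ and $p'\equiv-1\pmod m$. Starting from $p$ or from $2+p'$ and adding copies of $p+p'$ gives, for every $\ell\geq1$, a sum of $\ell$ primes that exceeds $m$ and is $\equiv1\pmod m$. So $e(a)=\varphi(\mathsf n^m)$ witnesses blurring.

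If the prime $2$ is forbidden, equivalence to triggering fails: parity distinguishes the images of $a$ from those of $a\mathsf n$.

**Remark 1** (Chatter). A still device is vertex stable in the sense of [1]. If it is deterministic, keeping one output per state also makes it output stable. Under the conditions of Theorem 16, both forms of stability are therefore available with the minimum number $\mu_R(F)$ of states.

**Remark 2** (Differencing first). Statement (1) does not involve $F$. The conversion therefore remains valid when $R$ is preceded by any relation whose images are proper strings. This includes the delta relation of [1] for a finite variator, when no raw observation is neutral.

## V. Acquisition semantics revisited: bounded polling

The pump allows unlimited jitter, and the rate sets that qualify in Theorem 16 are unbounded. For a device of given size, a bounded amount of variation is enough.

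**Definition 17** (decisive). A retiming $R$ is *$k$-decisive* if, whenever a deterministic device with $k'\le k$ states simulates a specification $F$ modulo $R$, we have $\mu_\pi(F)\le k'$.

**Question 2.** How much jitter, or how large a range of steady rates, is $k$-decisive?

In this section $G$ is deterministic. We replace its missing transitions by self loops, which does not affect the strings it could already trace. Write $q\cdot w$ for the state reached from $q$ by $w$.

### A. Bounded jitter

Let $P^r$ be the pump restricted to at most $r$ insertions in each gap. The *neutral graph* of $G$ consists of its states and its neutral edges. A strongly connected component is *terminal* if no edge of this graph leaves it.

> **Algorithm 1: Settle Transform**
>
> *Input:* a deterministic device $G$. *Output:* a still device $H$.
>
> 1. Find the terminal components of the neutral graph, and choose one representative in each.
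> 2. Search breadth-first, backward from all states in terminal components. Assign to each state $q$ the representative $\mathrm{rep}(q)$ of a nearest terminal component.
> 3. Keep the states, initial state and outputs of $G$. Send $q$ to $\mathrm{rep}(q\cdot a)$ on each event $a$, and to itself on each neutral symbol.

With a linear-time algorithm for strong components [11], the new transitions are computed in time $O(k|\Sigma|)$ when $G$ has $k$ states. The specification is never consulted.

**Lemma 18.** If $G$ has at most $k$ states, Algorithm 1 produces an $H$ satisfying (1) for $R=P^{k-1}$.

*Proof.* Consider a block $au$ read from a state $q$. Let $X$ be the component containing $\mathrm{rep}(q\cdot a)$. A shortest neutral path $x$ from $q\cdot a$ into $X$ has length at most $k-|X|$. Since $X$ is terminal, $q\cdot axu\in X$. Since $X$ is strongly connected, a neutral path $y$ of length at most $|X|-1$ continues from there to its representative. Hence
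$$q\cdot axuy=\mathrm{rep}(q\cdot a),\qquad |x|+|y|\le k-1.$$
This is the state that $H$ reaches from $q$ on $au$. Apply the argument block by block. ∎

**Theorem 19** (exact jitter threshold). For $k\ge2$, the retiming $P^r$ is $k$-decisive if and only if $r\ge k-1$. For $r\le k-2$, some deterministic $k$-state device simulates modulo $P^r$ a specification that is not $\pi$-simulatable at all.

*Proof.* For $r\ge k-1$, combine Lemma 18 and Property 6.

For $r\le k-2$, fix $a\in E$ and $\mathsf n\in N$. Let $F$ have states $0,\dots,k-1$, initial state $k-1$, an $a$-edge from $k-1$ to $0$, and an $\mathsf n$-edge from $i$ to $i+1$ for each $i<k-1$. Put $c(0)=\{0\}$ and $c(k-1)=\{1\}$, and permit both outputs elsewhere. The strings $a$ and $a\mathsf n^{k-1}$ show that $F$ is not $\pi$-simulatable.

Let $G$ have the same states and initial state. Events reset it to $0$, and neutral symbols increment it, saturating at $k-1$. It outputs $1$ at $k-1$ and $0$ elsewhere. A string reaching $0$ in $F$ has an empty last gap, so its images have last gap of length at most $k-2$, and $G$ outputs $0$. A string reaching $k-1$ is empty or has last gap of length $k-1$, so $G$ outputs $1$ on all its images. ∎

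**Remark 3** (Dropping the first-symbol hypothesis). On arbitrary strings, the pump of [1] inserts neutral symbols anywhere after the first symbol. Let $\hat\pi$ keep the first symbol and erase all later neutral ones. Then every deterministic device $F$ satisfies
$$\mu_{\hat\pi}(F)\le\mu_P(F)\le\mu_{\hat\pi}(F)+1.$$
For the first inequality, change step 3 to send $q$ to $\mathrm{rep}(q\cdot x)$ on every $x\in\Sigma$. Regard the first symbol as an event. The proof of Lemma 18 then shows that this device reaches on $\hat\pi(s)$ the state that $G$ reaches on some pump of $s$. For the second, take a simulator modulo $\hat\pi$ and add a new initial state copying the outputs and outgoing edges of the old one. Then make every neutral symbol act as a self loop at each old state.

### B. Bounded rates

Again let $N=\{\mathsf n\}$. Landau's function $g(k)$ is the largest order of a permutation of $k$ points. It satisfies $\ln g(k)\sim\sqrt{k\ln k}$ [9].

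For $k\ge2$, write $g(k)=p_1\cdots p_h$ with the $p_i\geq2$ powers of distinct primes. Then $\sum_i p_i\le k$. Indeed, each $p_i$ divides some cycle length of an extremal permutation, and a product of integers that are at least $2$ is at least their sum.

**Lemma 20.** The retiming $K_{\{1,\dots,g(k)\}}$ is $k$-decisive.

*Proof.* Let $G$ have at most $k$ states, and put $f(q)=q\cdot\mathsf n$. Let $p$ be the least common multiple of the cycle lengths of $f$, so that $p\le g(k)$. Let $\tau\ge0$ be least such that $f^\tau$ sends every state onto a cycle. It is at most the number of states off the cycles.

Let $\rho$ be the least multiple of $p$ exceeding $\tau$. Then $f^{\ell\rho-1}=f^{\rho-1}$ for all $\ell\ge1$. The still device sending $q$ to $f^{\rho-1}(q\cdot a)$ on each event $a$ therefore satisfies (1), with $t$ the image of $s$ at rate $\rho$.

It remains to show that $\rho\le g(k)$. If $p>\tau$, then $\rho=p$. If $p\le2$, at least $p$ states lie on cycles, so $\rho\le\tau+p\le k\le g(k)$. Otherwise $3\le p\le\tau$. Some cycle then has length at least $3$, so $\rho\le2\tau\le2(k-3)$. One of $k-2$ and $k-3$ is odd, and a cycle of that length together with a disjoint transposition shows that $g(k)\ge2(k-3)$. ∎

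A matching lower bound may need every state for its cycles, leaving none to record the result of a test. The next construction stores that result in a cycle that has already been used.

**Lemma 21.** For every $k\ge2$, there are a specification $F$ that is not $\pi$-simulatable and a deterministic device with at most $k$ states that simulates $F$ modulo $K_{\{1,\dots,g(k)-1\}}$. One event and two outputs suffice.

*Proof.* Write $g=g(k)=p_1\cdots p_h$ as above. Let $F$ be the tree requiring output $0$ on $s$ and output $1$ on $s'$, where
$$s=(a\mathsf n^{g-1})^h,\qquad s'=(a\mathsf n^{g/p_1-1})\cdots(a\mathsf n^{g/p_h-1}).$$
Both strings shrink to $a^h$, so $F$ is not $\pi$-simulatable.

Take $\sum_i p_i\le k$ states and a permutation $f$ of them with cycles of lengths $p_1,\dots,p_h$. Choose a *base* state $b_i$ in cycle $i$, and a state $z\ne b_1$ in cycle $1$. Define $\alpha(b_i)=b_{i+1}$, with indices taken cyclically, and $\alpha(q)=z$ for every other state $q$.

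In $G$, the symbol $\mathsf n$ acts by $f$, and $a$ acts by $\alpha$ followed by $f$. The initial state is $b_h$. The output is $0$ there and $1$ elsewhere. At rate $\rho$, the image of a block $a\mathsf n^{\ell-1}$ acts by $\alpha$ followed by $f^{\ell\rho}$.

Since $f^g$ is the identity, the successive blocks of the image of $s$ end at $b_1,\dots,b_h$. The output is $0$.

For $s'$, let $1\le\rho<g$, and let $i$ be least with $p_i\nmid\rho$. Each block $j<i$ ends at $b_j$. Block $i$ moves to $b_i$ and then advances by $\rho g/p_i$. This is non-zero modulo $p_i$, because $g/p_i$ is coprime to $p_i$. So block $i$ ends at a state that is not a base. Each later block $j$ first moves to $z$ and then advances by $\rho g/p_j$. As $j\ge2$, this is a multiple of $p_1$, and the block ends at $z$. The final state is not a base, so the output is $1$. ∎

**Theorem 22** (exact rate threshold). Let $N=\{\mathsf n\}$, let $k\ge2$, and let $B$ be a positive integer. Then $K_{\{1,\dots,B\}}$ is $k$-decisive if and only if $B\ge g(k)$.

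*Proof.* Simulation for a set of rates implies simulation for each non-empty subset. Now apply Lemmas 20 and 21. ∎

Allowing fractional rates leaves the threshold within a constant shift of Landau's function.

**Proposition 23.** With one neutral symbol, $K_{[1,B]}$ is $k$-decisive whenever $B\ge g(k)$. If $k\ge58$ and $1\le B<g(k-56)$, there is an event alphabet over which it is not $k$-decisive.

*Proof.* The first claim follows from Lemma 20.

For the second, factor $g'=g(k-56)=p_1\cdots p_h$ as above. Let $m_i$ be the least multiple of $p_i$ that is at least $12$. At most five factors increase, each by at most $11$, so $1+\sum_i m_i\le k$.

Put $\delta=\min(1/2,\,g'-B)$. Every $\rho\in[1,B]$ has $\|\rho\|_{m_i}\ge\delta$ for some $i$. Otherwise its nearest integer would be a positive multiple of every $m_i$, giving $\rho>g'-\delta\ge B$.

Let the states of $G$ be disjoint copies of the groups $\mathbb Z/m_i\mathbb Z$, together with an absorbing state $\dagger$. Start in the first group. Output $1$ at $\dagger$ and $0$ elsewhere. Away from $\dagger$, the symbols act as follows:

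- $\mathsf n$ adds $1$;
- the event $a_i$ moves to $0$ in group $i$;
- the event $b$ negates the state;
- the event $b'$ fixes $-1,0,1$ in each group and sends all other states to $\dagger$.

Consider the test $T_{ij}=a_i\,b\,\mathsf n^j\,b'$, begun away from $\dagger$. If $a_i$ receives $d$ polls and $b\mathsf n^j$ receives $d'$, then the state just before $b'$ is $d'-d$ modulo $m_i$.

Let $s'$ concatenate the tests $T_{ij}$ for $1\le i\le h$ and $1\le j\le\lceil3/\delta\rceil$. Obtain $s$ by replacing each $T_{ij}$ with $T_{i0}$. By Property 14, no image of $s$ reaches $\dagger$, while every image of $s'$ does. So $G$ simulates modulo $K_{[1,B]}$ the tree requiring $0$ on $s$ and $1$ on $s'$. That tree is not $\pi$-simulatable, since $\pi(s)=\pi(s')$. ∎

## VI. Noisy devices

A *stochastic device* has a finite state set, an initial distribution, a stochastic matrix $W_x$ for each symbol $x$, and one output per state. It simulates $F$ modulo $R$ *with error $\eta$* if, for all $s\in\mathcal L(F)$ and $t\in R(s)$, its output after $t$ lies in $\mathcal C(F,s)$ with probability at least $1-\eta$.

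**Proposition 24.** Let $R$ be the pump, or a clock retiming $K_A$ satisfying the conditions of Lemma 15. Suppose a $k$-state stochastic device simulates a specification $F$ modulo $R$ with error $\eta$. Then some $k$-state stochastic device simulates $F$ modulo every retiming, including $\pi$, with error $\eta$.

*Proof.* Write $W_v$ for the product of the matrices along $v$. We first find a stochastic matrix $Z$ such that every proper string has images in which all gaps $v$ have $W_v$ arbitrarily close to $Z$.

For the pump, take for each $u\in N^*$ the closure of the set of matrices $W_v$ with $v\in N^*$ containing $u$ as a subsequence. As in Lemma 12, any finitely many of these compact sets intersect. Let $Z$ lie in all of them.

For $K_A$, the period of each recurrent class of $W_{\mathsf n}$ divides $k!$. By the convergence theorem for finite Markov chains, $W_{\mathsf n}^{\,jk!-1}$ therefore has a limit $Z$ as $j\to\infty$. Apply condition 3) of Lemma 15 with $m$ a large multiple of $k!$.

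Now let each event $a$ act by $W_aZ$ and each neutral symbol by the identity. The new output distribution on $s$ is a limit of old output distributions on images of $s$, so the error bound persists. It depends only on $\pi(s)$, so it serves for every retiming. ∎

## VII. Summary and outlook

Under the first-symbol hypothesis of Zhang and Shell, pumping and triggering need exactly the same number of states, for deterministic, non-deterministic and stochastic devices alike. The retimings equivalent to triggering are precisely the confusing ones. Among gapwise retimings and steady clocks, this equivalence always preserves deterministic and non-deterministic memory. For a deterministic device with $k\geq2$ states, the exact thresholds are $k-1$ insertions per gap and, with one neutral symbol, integer rates up to $g(k)$.

Some questions remain. Proposition 23 leaves the threshold for real rates between $g(k-56)$ and $g(k)$, and we have not determined thresholds for non-deterministic or stochastic devices. Example 1 shows that an interface with its own memory can be equivalent to triggering and still save states. It would be useful to know how that saving depends on the memory of the interface.

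## References

[1] Y. Zhang and D. A. Shell. An abstract theory of sensor eventification. arXiv:2407.00563, 2024.

[2] G. Jirásková and T. Masopust. On a structural property in the state complexity of projected regular languages. *Theoretical Computer Science* 449, 2012.

[3] J. M. O'Kane and D. A. Shell. Concise planning and filtering: hardness and algorithms. *IEEE Transactions on Automation Science and Engineering* 14(4), 2017.

[4] Y. Zhang and D. A. Shell. On nondeterminism in combinatorial filters. arXiv:2107.07111, 2021.

[5] A. Duret-Lutz, D. Poitrenaud and Y. Thierry-Mieg. Simplifying LTL model checking given prior knowledge. arXiv:2503.16891, 2025.

[6] A. Rabinovich. Automata over continuous time. *Theoretical Computer Science* 300, 2003.

[7] D. Shaviv, A. Özgür and A. Arbabian. Communication with crystal-free radios. arXiv:1805.08284, 2018.

[8] J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.

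[9] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik* (3) 5, 1903.

[10] M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science* 47, 1986. Erratum in volume 302, 2003.

[11] R. E. Tarjan. Depth-first search and linear graph algorithms. *SIAM Journal on Computing* 1(2), 1972.
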